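# A Decidable Feature Theory with Unknown Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature descriptions refer to the parts of a record by means of paths. Backofen and Smolka showed that first-order descriptions are decidable when every path is written out. We admit variables for paths and prove, for infinite alphabets of sorts and features, that one can decide whether some substitution of paths makes a given description true. The description may contain negation, arity constraints and arbitrarily nested quantifiers over trees. Its path variables may be repeated, concatenated and restricted to regular languages. The result holds for arbitrary, for rational and for finite feature trees.

The path variables must be quantified outermost. For arbitrary feature trees this is the exact boundary: a class of sentences given by a sequence of quantifier blocks is decidable if and only if no block of path quantifiers is preceded by a block with the opposite quantifier.

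The proof eliminates tree quantifiers uniformly in the unknown paths and solves the remaining conditions on words by recompression.

# 1 Introduction

Feature descriptions are a logic of records, used in unification grammars and in constraint programming. Backofen and Smolka [4] gave a complete axiomatization $FT$ of feature trees and so decided all first-order descriptions. Backofen [3] did the same in the presence of the arity constraints of Smolka and Treinen [15]. In both theories, a description reaches a part of a record only by spelling out the path that leads to it.

Grammars need more, since a long-distance dependency follows a path whose length is not known in advance. Kaplan and Maxwell [11] treat such dependencies by functional uncertainty, a constraint saying that some path from a regular language leads from $x$ to $y$. Backofen [2] decided the satisfiability of conjunctions of such constraints, cyclic ones included. Treinen [16] decided the satisfiability of quantifier-free descriptions with variables for single features. These results concern existential formulae, and they give no way of naming an unknown path and using it twice. Beyond them lie negative results: functional uncertainty becomes undecidable when it may be negated [1], and so does unrestricted quantification over features [16].

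We show that unknown paths can be combined with the whole first-order theory of feature trees, provided they are parameters of the description.

## 1.1 Descriptions with Path Variables

Write $x\alpha y$ if the path $\alpha$ leads from the tree $x$ to its subtree $y$. The description $x\alpha y\wedge x'\alpha y'$ says that two dependencies follow the same route. Quantifiers over trees express much stronger conditions. Over arbitrary feature trees, consider

$$\forall y\forall z\exists x\,(x\alpha y\wedge x\beta z),\qquad \forall x\,(x\alpha x\to x\beta x),\qquad \forall x\,(x\alpha x\wedge x\beta x\to xfx\wedge xgx).$$

The first holds if neither path is a prefix of the other. The second holds if $\beta$ is a power of $\alpha$. The third holds if Euclid's algorithm, which repeatedly removes one word from the front of the other, turns $\alpha,\beta$ into the two features $f,g$.

Our main result, Theorem 8.3, is an algorithm that decides whether a description is true for some substitution of its path variables. By negation, it also decides whether a description is true for all substitutions. In particular, one can decide whether all instances of a formula scheme with schematic paths follow from $FT$. Descriptions without path variables give the theories of [3, 4], and descriptions without tree variables include word equations [13]. Corollary 8.4 shows that, over arbitrary feature trees, every further class of quantifier blocks is undecidable.

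## 1.2 The Method

We first eliminate the tree quantifiers without knowing the paths. This builds on the garbage collection and joker arguments of [4] and the determinants of [15]. The point is that a finite case distinction suffices although the paths are unbounded.

Each case asks for words under which certain path equations entail certain others. Up to notation, this is monadic simultaneous rigid $E$-unification. Degtyarev, Matiyasevich and Voronkov [6] and Gurevich and Voronkov [8] related that problem to word equations and to divisibility, and decided special cases. We know of no published procedure for the general case and therefore prove what we need in full.

From Jeż's recompression [10] we take the plan of compressing a hypothetical solution while keeping the problem bounded in size. We phrase it in terms of locally consistent parsing, as in [14]. The main obstacle is that compression works from short words towards long ones, whereas an entailment is established by a Euclidean process running from long words towards short ones. We cut this process into boundedly many phases and move the cuts as the compression proceeds.

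## 1.3 Organization of the Paper

Section 2 defines descriptions, and Section 3 the conditions on words to which they reduce. Section 4 derives decidability from two requirements. Sections 5 and 6 develop the tools for the first requirement, which is proved in Section 7. Section 8 proves the second and draws the conclusions.

# 2 Preliminaries

We fix countably infinite sets of **sorts** and **features**. A **path** is a finite word of features. We write $\varepsilon$ for the empty word and $u\preceq v$ if $u$ is a prefix of $v$.

A **feature tree** maps a nonempty prefix-closed set of paths to sorts. It is **rational** if it is finitely branching and has finitely many subtrees. The structures of all, of the rational and of the finite feature trees are $\mathcal T$, $\mathcal R$ and $\mathcal H$. Throughout, $\mathcal A$ is any one of them.

There are tree variables $x,y,z$ and path variables $\alpha,\beta,\gamma$. A **path term** $s$ or $t$ is a word of features and path variables. The **rooted term** $xs$ denotes the subtree of $x$ at $s$, if there is one. The **tree atoms** are:

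- $xs\downarrow yt$: both terms are defined and equal;
- $A\,xs$: the term is defined and its root has sort $A$;
- $F\,xs$, for a finite set $F$ of features (an **arity**): the term is defined and $F$ is the set of features at its root.

Thus $xsy$ abbreviates $xs\downarrow y\varepsilon$. The **path atoms** are $s=t$, $s\preceq t$ and $s\in L$, where $L$ is a regular language over finitely many features.

A **description** is built from atoms, $\top$ and $\bot$ with the connectives and with quantifiers over tree variables. It is **closed** if it has no free tree variable. A **substitution** $\sigma$ replaces path variables by paths. For sentences in the language of $FT$, truth in $\mathcal T$ is the same as being a consequence of $FT$ [4].

The decidability proof uses one external result.

**Theorem 2.1 (Bel'tyukov [5], Lipshitz [12])** *The existential theory of the integers with $0$, $1$, addition, order and divisibility is decidable.*

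# 3 Clauses

An **act** over an alphabet $\Sigma$ is a set with a total unary operation for each letter, written on the right. A **term** is a point variable followed by a word of letters and path variables. A **clause** $H\Rightarrow C$ consists of two finite sets of equations between terms.

A clause is **valid** if, in every act, all values of the point variables that satisfy $H$ satisfy $C$. Here any path variables are read as additional letters. Validity is preserved when point variables are replaced by terms, and when letters and path variables are replaced by words.

A **system** is a finite nonempty alphabet with a finite set of clauses. A **solution** is a substitution that makes all clauses valid. The **size** of a system counts its letters and the symbols in its clauses.

A **graph** is a finite family of arcs $(x,w,y)$ labelled with words. We read an arc as the equation $xw=y$. A clause is **flat** if its hypotheses form a graph with labels of length at most one and its conclusion is one equation $x=y$. Naming subterms turns any system into a flat one with the same solutions.

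A graph is **reduced** if its labels are nonempty and no label is a prefix of the label of another arc with the same source. We use the familiar Nielsen-style rules:

1. Delete an arc labelled $\varepsilon$ and identify its ends.
2. Of two arcs with the same source and label, delete one and identify their targets.
3. Given $(x,u,y)$ and $(x,uv,z)$ with $u,v\ne\varepsilon$, replace the second by $(y,v,z)$.

**Proposition 3.1** *The rules terminate in a reduced graph. Together with the identifications made, it is equivalent in all acts to the given graph. A reduced graph entails no equation between distinct vertices.*

**Proof.** Each rule is an equivalence and lowers the number of arcs plus the total length of the labels.

For the last claim, form an act from a sink and all pairs $(x,u)$ where $u$ is empty or a proper prefix of a label leaving $x$. A letter $a$ maps $(x,u)$ to $(y,\varepsilon)$ if $(x,ua,y)$ is an arc, to $(x,ua)$ if that pair exists, and to the sink otherwise. The distinct elements $(x,\varepsilon)$ satisfy the graph. □

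The next proposition is close to the one-function case of [6] and to reachability in parametric one-counter automata [9].

**Proposition 3.2** *Fix a letter $d$. Given finitely many clauses whose words may contain powers $d^n$ with unknown exponents $n\ge0$, one can decide whether some choice of exponents makes them all valid.*

**Proof.** We may assume that the hypotheses have the forms $xa=y$ with $a\neq d$ and $xd^n=y$, and that the conclusions have the form $x=y$. The entailed equations between variables form the least equivalence closed under two operations:

- identify the targets of two $a$-arcs with equivalent sources;
- identify two variables whose equality follows from the $d$-arcs and the identifications already made.

Indeed, given a closed equivalence, take the act over $\{d\}$ presented by it and the $d$-arcs. Define the other letters as their arcs prescribe, and arbitrarily elsewhere. This act separates inequivalent variables.

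We can guess the sequence of identifications and treat earlier ones as arcs labelled $d^0$. By Theorem 2.1, it remains to express existentially that a set of $d$-arcs on $r$ variables entails $x=y$.

For each arc $zd^n=z'$ and each $i\geq0$, join the configurations $(z,i+n)$ and $(z',i)$ by an undirected edge. Then $x=y$ is entailed if and only if $(x,0)$ and $(y,0)$ are connected. This holds if and only if

(a) they are at distance at most $r$, or

(b) each is within distance $r$ of two different configurations with the same variable, and they are connected when negative $i$ are allowed.

For necessity, a component with at most $r$ configurations gives (a), and a larger one gives (b). Conversely, connections can be shifted upwards. So (b) connects $(x,0)$ to some $(x,b)$ and $(y,0)$ to some $(y,c)$ with $b,c>0$. Shifting the integer connection by a large multiple of $bc$ then connects $(x,0)$ to $(y,0)$.

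The distance conditions are existential linear conditions. For connection over the integers, fix a spanning tree of the component containing $x$ and $y$. The signed length of the tree path from $x$ to $y$ must be a sum of multiples of the signed lengths of the fundamental cycles. This is existential with divisibility. □

# 4 Outline of the Decidability Proof

A clause $H\Rightarrow C$ **follows from** a list of clauses $H_i\Rightarrow C_i$, $1\le i\le n$, if all of

$$H\cup C_1\cup\dots\cup C_{i-1}\Rightarrow H_i\quad(1\le i\le n),\qquad H\cup C_1\cup\dots\cup C_n\Rightarrow C$$

are valid. An **$N$-reduction** of a system $S$ to a system $S'$ consists of

- a letter $d$ of $S$;
- a word $h(c)$ of letters of $S$ for every letter $c$ of $S'$;
- a word $\theta(\alpha)$ of letters of $S$ and path variables for every path variable $\alpha$ of $S$;
- for every clause of $S\theta$, a list of at most $N$ instances of clauses of $S'$ from which it follows.

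An **instance** replaces each letter $c$ by $h(c)$ and each point variable by a term. The words $h(c)$ and $\theta(\alpha)$, and the words in these terms, must be products of at most $N$ factors, each a single symbol or a power of $d$.

**Proposition 4.1** *If $S$ has an $N$-reduction to a solvable system, then $S$ is solvable. Given $S$, $S'$ and $N$, the existence of an $N$-reduction is decidable.*

**Proof.** Let $\sigma'$ solve $S'$. The substitution $\alpha\mapsto h(\sigma'(\alpha))$ makes all instances valid, and hence solves $S\theta$. Up to renaming and the values of the exponents, there are finitely many candidate reductions. Proposition 3.2 decides each. □

A **guard** is a finite set of clauses over the features, path atoms and negated path atoms. A substitution solves it if it makes the clauses valid and the other members true.

A **case distinction** for a description $\phi$ is a finite list of pairs $(G_i,\chi_i)$, possibly with additional path variables. Here $G_i$ is a guard, and $\chi_i$ is a Boolean combination of tree atoms whose tree variables are free in $\phi$. We require that every substitution for the path variables of $\phi$ extends to a solution of some $G_i$, and that $\phi\sigma$ and $\chi_i\sigma$ are equivalent in $\mathcal A$ whenever $\sigma$ solves $G_i$.

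**Lemma 4.2** *Assume the following.*

1. *From a flat system $S$ one can compute a number $N$ such that, if $S$ is solvable, a chain of $N$-reductions through systems of size at most $N$ leads from $S$ to a system whose conclusions are all empty.*
2. *A case distinction can be computed for every description.*

*Then one can decide whether a closed description is true in $\mathcal A$ under some substitution.*

**Proof.** Up to renaming, there are finitely many systems of size at most $N$. By (1) and Proposition 4.1, solvability of systems is reachability in a computable finite graph.

Guards reduce to systems as follows.

- The atom $s=t$ is the clause $\emptyset\Rightarrow xs=xt$, and $s\preceq t$ is $t=s\gamma$ with $\gamma$ new.
- The negation of $s\preceq t$ says that $s=tf\gamma$, or that $s=\gamma f\gamma'$ and $t=\gamma g\gamma''$, for some features $f\ne g$. The negation of $s=t$ says that $s\preceq t$ or $t\preceq s$ fails.
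- Let the graph $H$ be a complete deterministic automaton for $L$ with initial state $x$. Then $s\in L$ says that $H\Rightarrow xs=y$ is valid for some accepting state $y$. Its negation says the same for some rejecting state, or that $s=\gamma f\gamma'$ with $f$ outside the automaton's alphabet.

Only boundedly many features must be chosen here. By symmetry, they can be taken from those mentioned and a fixed finite set of new ones. Any further features can be erased from a solution of the resulting system.

Finally, if $\phi$ is closed, each $\chi_i$ evaluates to $\top$ or $\bot$. We test the guards belonging to $\top$. □

# 5 Parsing

Fix a finite alphabet $\Sigma$. The positions of a word $w$ are $0,\dots,|w|$. A **rule** consists of a side, left or right, and a set $\Delta$ of words.

A sequence of rules $\rho_0,\rho_1,\dots$ determines the **$k$-cuts** of every word. The factors between consecutive $k$-cuts are called **$k$-letters**, and their sequence is the **$k$-parse**. All positions are $0$-cuts, and the two ends are cuts at every level. An inner $k$-cut remains a $(k+1)$-cut unless

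- $\rho_k$ is a left rule and the $k$-letter after the cut is in its set $\Delta$, or
- $\rho_k$ is a right rule and the $k$-letter before the cut is in its set $\Delta$.

Induction on $k$ gives **locality**: if $|u|$ is a $k$-cut of $uv$, then the $k$-parse of $uv$ is that of $u$ followed by that of $v$.

A position of $w$ is **$k$-stable** if it gives a $k$-cut of $uwv$ for all $u,v$. It is **$k$-possible** if it gives one for some nonempty $u,v$. A word is **$k$-long** if it has at least two $k$-stable positions, and **$k$-short** otherwise.

The **core** of a long word extends from its first to its last stable position. The possible positions before and after the core form the left and right **fringe**. A possible position is **exposed** unless it lies strictly inside the core. In a short word, all possible positions are exposed. We omit the level when it is clear.

**Proposition 5.1**

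1. *The sets of stable and of possible positions shrink as $k$ grows. A stable position of a factor is stable in the whole word. A possible position of a word is possible in any factor containing it.*
2. *The core has the same parse in every context, and all its possible positions are stable.*
3. *A word and a long prefix of it have the same left fringe, first stable position and first core letter. The symmetric statement holds for suffixes.*
4. *A $k$-stable position other than the first and last is either $(k+1)$-stable or not $(k+1)$-possible. Hence each fringe of a $(k+1)$-long word gains at most one position from level $k$ to level $k+1$.*

**Proof.** Claim 1 follows from the definitions. By locality, the cuts between two stable positions depend only on the factor between them, and the cuts before a stable position do not depend on what follows it. This gives claims 2 and 3. In claim 4, both adjacent $k$-letters lie in the core, so the effect of $\rho_k$ does not depend on the context. □

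Given a finite set $W$ of words, call a $k$-letter **special** if it begins or ends the core of a $k$-long word in $W$. The **classes** are the singletons of special letters and the **large class** of all other $k$-letters. The rule $\rho_k$ is **admissible** for $W$ if its set is a class.

We regard a $k$-core as a word of $k$-letters. If $w$ is $(k+1)$-long, let $l_w$ and $r_w$ be the parts of its $k$-core before and after its $(k+1)$-core.

**Proposition 5.2** *Let $\rho_k$ be admissible, and let the $k$-core of $w$ begin and end with special letters. Consider $l_w$ and $r_w$ if $w$ is $(k+1)$-long, and the whole $k$-core otherwise.*

1. *If $\Delta=\{d\}$, these words, and the $k$-parses of all $(k+1)$-letters, are products of at most four letters and powers of $d$.*
2. *If $\Delta$ is the large class, these words have at most one letter.*

**Proof.** By symmetry, let $\rho_k$ be a right rule. In the first case, a nonempty stretch whose inner cuts all disappear has the form $d^nc$. The $k$-core of a $(k+1)$-short word consists of at most two such stretches. In the second case, the positions after the first and after the last letter of the core remain stable. □

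# 6 Tasks

Let $\Omega$ be a graph with nonempty labels over $\Sigma$. Its **points** are its vertices and the inner positions of its arcs. A **walk** is a nonempty sequence of consecutive arcs. It spells a word, each position of which lies on a point. We apply the notions of Section 5 to walks through their words.

A **task** is such a graph with finite sets $P$ and $Q$ of walks, called premises and goals. We use two kinds.

- In a **reading**, $P$ is the set of all arcs and $Q$ consists of one walk.
- In a **phase**, every arc is **active** or **passive**, and each active arc $j$ has an **initial walk** $\omega_j$ ending with $j$. The premises are the initial walks and the passive arcs. The goals are the active arcs. Every arc must be obtainable from the premises by concatenation and by cancellation, which passes from walks $u$ and $uv$ to $v$.

The **words** of a task are those of the walks in $P\cup Q$. They include all labels.

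For a $k$-long walk $\omega$, let $\omega^-$ and $\omega^+$ be the points at which its core begins and ends. Let $\langle\omega\rangle$ be the equation

$$\omega^-\alpha_\omega=\omega^+ .$$

Points serve as point variables, and the path variable $\alpha_\omega$ depends only on the level and the word of $\omega$.

Consider an occurrence of a $k$-letter $c$ in the core of a long walk in $P\cup Q$, leading from the point $p$ to the point $q$. If it does not lie in the core of one of the walk's arcs, we call $pc=q$ a **frame equation**. The **$k$-clause** of the task is

$$\{\text{frame equations}\}\cup\{\langle\omega\rangle:\omega\in P\text{ long}\}\ \Rightarrow\ \{\langle\omega\rangle:\omega\in Q\text{ long}\}.$$

By Proposition 5.1, every point in it is an exposed position of an arc.

In a phase we consider tuples $e=(e_j)$ of walks indexed by the active arcs, starting from the **initial tuple** $(\omega_j)$. A **move** deletes from one entry a nonempty proper prefix that is a concatenation of other entries and passive arcs. Thus $e_j$ is always a suffix of $\omega_j$ and ends with $j$. It is **final** if $e_j=j$. A tuple is final if all its entries are.

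**Proposition 6.1** *Every reachable tuple that is not final admits a move after which the changed entry begins with an active arc.*

**Proof.** Moves preserve the set of walks generated by the entries and passive arcs. Suppose that none of these is a proper prefix of another. Then their concatenations are closed under cancellation. So every active arc is an entry, and the tuple is final. Otherwise, delete such a prefix together with the passive arcs that follow it. □

**Proposition 6.2** *If the active arcs of a phase are $k$-long, its $k$-clause becomes valid when each $\alpha_w$ is replaced by the core of $w$.*

**Proof.** All entries are long. Follow moves to the final tuple, maintaining $\langle e_j\rangle$ for all $j$.

Let a move turn $e_j=u_1\cdots u_rw$ into $w$. The cores of $e_j$ and $w$ end at the same position. The part of the former that precedes the latter consists of the cores of the long $u_i$ and of further letters. These letters lie in the core of $\omega_j$ but in no core of an arc, so they give frame equations. Hence this part leads from $e_j^-$ to $w^-$, and $\langle e_j\rangle$ yields $\langle w\rangle$. □

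To pass to the next level, let $h(c)$ be the $k$-parse of the $(k+1)$-letter $c$. With primes marking level $k+1$, put for every $k$-long word $w$

$$\theta(\alpha_w)=\begin{cases}l_w\,\alpha'_w\,r_w&\text{if $w$ is $(k+1)$-long,}\\ \text{the $k$-core of $w$}&\text{otherwise.}\end{cases}$$

**Proposition 6.3** *Let a task be a reading, or a phase whose active arcs are $(k+1)$-long. After applying $\theta$, its $k$-clause follows from one instance of its $(k+1)$-clause.*

**Proof.** We assign a term $\tau(p)$ to each $k$-possible point $p$ that is not strictly inside the $(k+1)$-core of an arc. If $p$ is $k$-exposed, let $\tau(p)=p$. Otherwise $p$ lies strictly inside the $k$-core of an arc $a$.

- If $a$ is active and $p$ is at or after the end of its $(k+1)$-core, locate $p$ on the last arc of $\omega_a$. Let $\tau(p)$ be $\omega_a^-$ followed by the part of $\theta(\alpha_{\omega_a})$ before $p$. Note that $r_{\omega_a}=r_a$ by Proposition 5.1(3).
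- Otherwise let $\tau(p)$ be $a^-$ followed by the part of $\theta(\alpha_a)$ before $p$.

Assume the hypotheses of the $k$-clause under $\theta$. Call an occurrence of a $k$-letter in the $k$-core of a premise or goal **outer** if it lies in no $(k+1)$-core of an arc. For an outer occurrence of $c$ from $p$ to $q$, we have

$$\tau(p)\,c=\tau(q).\tag{$*$}$$

Outside the $k$-cores of arcs, this is a frame equation. Inside the $k$-core of $a$, it holds by the definition of $\tau$, except at the last letter, where it is $\langle a\rangle\theta$ or $\langle\omega_a\rangle\theta$.

Composing equations $(*)$ gives the instances of all frame equations of level $k+1$. It also gives $\langle\omega\rangle\theta$ for a $k$-long goal that is $(k+1)$-short. For a $(k+1)$-long premise or goal $\omega$, whose new core leads from $p$ to $q$, it gives

$$\omega^-l_\omega=\tau(p),\qquad \tau(q)\,r_\omega=\omega^+ .$$

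If $\omega$ is a premise, then $\tau(q)=\omega^-l_\omega\alpha'_\omega$, either by definition or, when $r_\omega$ is empty, by $\langle\omega\rangle\theta$. So the hypothesis $\tau(p)\alpha'_\omega=\tau(q)$ of the instance holds. If $\omega$ is a goal, that equation is a conclusion of the instance, and it yields $\langle\omega\rangle\theta$. □

# 7 Bounded Chains of Reductions

We now prove requirement (1) of Lemma 4.2. The tasks and rules of this section depend on a solution. Only the bounds on them have to be computed.

Fix a number $m$. We construct collections $K_k$ of tasks, each task having at most $m$ arcs. Let $W_k$ be the set of words of $K_k$. A **$k$-move** is a move after which the word of the changed entry has a $k$-long prefix in $W_k$.

A phase is **tight** at an active arc $j$ if the following holds for every tuple reachable by $k$-moves: if $e_i$ is final for all $i$ whose label is a factor of the label of $j$, then the whole tuple is final. Tightness will keep the number of phases bounded.

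A **strand** is a sequence of phases, whose active arcs are named by indices from $\{1,\dots,m\}$, together with some readings, such that:

1. Active arcs are $k$-long and passive arcs are $k$-short.
2. Every phase but the last has a **mark**, an index at which it is tight. It also has one reading, whose goal spells the label of the marked arc.
3. The mark of a phase is not active in any later phase.
4. If an index is active in two phases, its initial word in the later one is a suffix of its label in the earlier one.

We say that $K_k$ has **level $k$** if it is a union of at most $m$ strands. The marks in a strand are distinct, so a strand has at most $2m+1$ tasks. Hence

$$|W_k|\le M:=2m^2(2m+1).$$

**Lemma 7.1** *Given $K_k$ of level $k$ and a rule $\rho_k$, there are collections $K_{k+1}\subseteq K_k^+$ with the following properties.*

1. *Every word of $K_k^+$ outside $W_k$ is a suffix of a word in $W_k$, and has a $k$-long prefix and a $k$-long suffix in $W_k$.*
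2. *$K_k^+$ replaces each task of $K_k$ by at most $3m+2$ tasks. The old $k$-clause follows from one instance of each new $k$-clause, with letters unchanged and with terms whose words have length at most one.*
3. *$K_{k+1}$ has level $k+1$.*
4. *A task in $K_k^+\setminus K_{k+1}$ is a reading with a $(k+1)$-short goal, or a phase with $k$-long active arcs and only $(k+1)$-short words, or a phase whose initial tuple is final.*

**Proof.** Call a walk **light** if it is $(k+1)$-short and **heavy** otherwise. Factors of light walks are light. So a move on a light entry uses only light entries and passive arcs.

*Construction.* We keep all readings. In a phase $\Phi$, Proposition 6.1 shows that every sequence of $k$-moves can be continued by $k$-moves to the final tuple. We choose such a sequence in segments.

(a) Apply $k$-moves to light entries as long as possible. This is a *light segment*.

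(b) Suppose that some heavy entry ends with a light arc. Consider the tuples that are reachable from the current one by $k$-moves without an entry becoming light, and that admit a $k$-move making a heavy entry light. Go to such a tuple of maximal total word length; this is a *heavy segment*. Perform that move, called a *drop*, and return to (a).

(c) Otherwise continue to the final tuple. This is the *last heavy segment*.

No light entry changes during a heavy segment, since the first such move would have been available in (a). In (c) the heavy entries stay heavy. Hence the light entries are already final when (c) begins.

Each segment becomes a phase. Its arcs are the passive arcs of $\Phi$ and one arc for each entry at the end of the segment, with the same ends and word. For a light segment, we omit the heavy entries and make the light ones active. For a heavy segment, the heavy entries are active and the light ones passive. Undoing the moves expresses the entries at the start of the segment as walks in the new graph. These are its initial walks, and the same moves show that it is a phase.

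A drop from $e_j=u_1\cdots u_rw$ to $w$ becomes a reading. Its arcs are the passive arcs of $\Phi$, the entries other than $e_j$, and an arc for $w$ whose target is a *new* vertex. Its goal is $u_1\cdots u_rw$.

This defines $K_k^+$. There are at most $m$ drops in $\Phi$. Claim 1 holds because all new words are words of entries produced by $k$-moves.

*Claim 2.* Assume the hypotheses of the $k$-clause of $\Phi$. We derive $\langle e_j\rangle$ for the current entries, one segment or drop at a time. All entries are $k$-long.

Each new arc stands for a walk of $\Phi$, so its points map to points of $\Phi$. This map takes frame equations to frame equations. Indeed, the core of an entry lies in the core of an initial walk, and a letter outside the cores of the new arcs is outside the cores of the old ones.

For a segment, this map gives an instance that leads from the equations of its first tuple to those of its last. For a drop we use the same map, except that the point $w^+$ of the reading goes to the term $w^-\alpha_w$. That point occurs in no frame equation, and the hypothesis $\langle w\rangle$ becomes trivial. The conclusion is $e_j^-\alpha_{e_j}=w^-\alpha_w$. Together with $\langle e_j\rangle$, it gives $\langle w\rangle$ in $\Phi$.

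*Claims 3 and 4.* We discard all light segments. Every other new phase satisfies condition 1 of a strand at level $k+1$. By claim 1, a $(k+1)$-move in a heavy segment is a $k$-move of $\Phi$ once the new arcs are expanded into walks.

A heavy segment from (b) receives the index $j$ of its drop as mark, and the reading of that drop. To see that it is tight, let $e$ be its last tuple. Suppose that $(k+1)$-moves reach a tuple $\tilde e$ in which all entries whose labels are factors of the label of $j$ are final. The drop involves only such entries, light entries and passive arcs. So it also applies to $\tilde e$. Every entry of $\tilde e$ ends with the corresponding entry of $e$, and maximality gives $\tilde e=e$.

For the last heavy segment there are three cases.

- If $\Phi$ has no mark, the segment becomes the last phase of the strand.
- If the marked arc of $\Phi$ is heavy, the segment inherits the mark and the reading. It is tight because $\Phi$ is tight and the light entries are final.
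- If the marked arc is light, so are all arcs whose labels are factors of its label. Their entries are light, and hence final, when (c) begins. By tightness the whole tuple is then final. We discard the segment, which contains no move, and the reading of $\Phi$, whose goal is light.

The remaining tasks form $K_{k+1}$. Condition 4 of a strand persists because moves only delete prefixes. An old mark is still inactive in later phases. So is a new mark, since all its later words are suffixes of a light word. □

Compression tends to enlarge the fringes. The next lemma chooses the rules so as to cut them back.

**Lemma 7.2** *One can compute from $m$ a number $B$ with the following property. Starting from any $K_0$ of level $0$, each $\rho_k$ can be chosen admissible for $W_k$ so that*

1. *every word of $K_k$ and $K_k^+$ has at most $B$ exposed positions at level $k$;*
2. *some $W_k$ contains no $k$-long word, at which point we stop;*
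3. *the first rule, if there is one, is a right rule with a singleton set.*

**Proof.** We use rounds of $\ell=2M+3$ rules: one rule for progress, then $M+1$ left rules, then $M+1$ right rules.

The rule for progress is the right rule for $\{d\}$, where $d$ begins the core of a long word in $W_k$. The position after this letter ceases to be stable. All words that ever occur are suffixes of words in $W_0$, and these suffixes have finitely many stable positions in total. This gives claims 2 and 3.

Put $n=(2M+1)(\ell+1)+M+1$ and $B_0=(2M+\ell)^n$. Let the left rules of a round begin at level $k$. The first uses the large class. Each $k$-long word $u\in W_k$ is allotted one of the other $M$. We show how to choose this rule so that:

> If the left fringe of $u$ has more than $B_0$ positions, at least $\ell$ of them are no longer possible after the left rules.

Form a tree whose root is the first stable position of $u$ and whose other nodes are the positions of the left fringe. The parent of $i$ is the end of the first letter in the $k$-parse of the factor from $i$ to the root. By locality, this letter follows $i$ in every context in which $i$ is a cut. Since the tree has more than $B_0$ nodes, one of two cases occurs.

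*Some node has at least $2M+\ell$ children.* Their letters have different lengths, so at most $2M$ are special. The first left rule removes the other children in every context.

*There is a branch $i_0<\dots<i_n$ ending in the root.* For any word $v$, let $z_v$ be the suffix of $uv$ starting at $i_0$. Its $k$-cuts up to the root are exactly $i_0,\dots,i_n$. After $b$ left rules, call one of $i_1,\dots,i_n$ *alive* if it is a cut of every $z_v$, *dead* if it is a cut of none, and *undecided* otherwise.

By induction on $b$, at most $b$ positions are undecided, and they lie to the right of all living ones. Indeed, every living position but the last is followed by a letter that reaches to the next living position. This letter does not depend on $v$, so only the last living position can become undecided.

When the rule allotted to $u$ is due, we have $b\le M$. Among the at most $2M+1$ current classes, choose one that removes the most living positions other than the last. Afterwards at least $(n-M-1)/(2M+1)=\ell+1$ positions are dead, and at least $\ell$ of these belong to the fringe. Under left rules, the fate of an inner cut depends only on the word to its right. So dead positions are not possible in $u$.

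This proves the displayed statement. Rules not fixed by the argument are chosen arbitrarily.

By Lemma 7.1(1), every long word $w$ of a later collection has a $k$-long prefix $u\in W_k$. At level $k$ the two words have the same left fringe. That of $w$ gains at most one position per level, and it loses every position that ceases to be possible in $u$. Fringes are empty at level $0$. By induction, left fringes have at most $B_0+\ell$ positions whenever the left rules of a round begin, and at most $B_0+2\ell$ at all times. The right rules are chosen symmetrically.

Finally, a word is long at the level at which it enters the collections. When it becomes short, its possible positions lie in its two former fringes, apart from the two ends of its former core and at most one stable position. Their number never grows again. So $B=2B_0+4\ell+3$ suffices. □

**Lemma 7.3** *Requirement (1) of Lemma 4.2 holds.*

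**Proof.** Let $S$ be a flat system with $m$ arcs in all, and let $\sigma$ be a solution. For each clause $H\Rightarrow x=y$, reduce $H\sigma$ by the rules of Section 3, giving priority to rules 1 and 2. By Proposition 3.1, this identifies $x$ and $y$.

Each maximal run of rule 3 defines a phase. Its graph is the graph at the end of the run, all arcs are active, and the initial walks are obtained by undoing the run. There are at most $m$ such phases. Taking each as a strand gives $K_0$.

Apply Lemmas 7.1 and 7.2. Let $S_k$ and $S_k^+$ consist of the $k$-clauses of $K_k$ and $K_k^+$. At level $0$, we write the letter $a$ in place of the variable of a one-letter word $a$. We obtain reductions

$$S\to S_0\to S_0^+\to S_1\to S_1^+\to\cdots .$$

For the first, replace $\alpha$ by $\alpha_{\sigma(\alpha)}$, or by $\sigma(\alpha)$ itself if this word has length at most one. The $0$-clauses account for the runs of rule 3. Rules 1 and 2 remain valid inferences, since equal words are represented by the same symbol.

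The reduction $S_k\to S_k^+$ is Lemma 7.1(2).

For $S_k^+\to S_{k+1}$, use $h$ and $\theta$ from Section 6. Proposition 6.3 treats the retained tasks. It also treats the discarded readings, for which no instance is needed because the new conclusion is empty. The clauses of discarded phases become valid, either by Proposition 6.2 or because their conclusions are among their hypotheses. The convention at level $0$ is respected: one-letter words are $1$-short by Lemma 7.2(3), so $\theta(\alpha_a)=a$.

The last system has empty conclusions. The numbers of clauses, points, path variables and instances are bounded in terms of $m$. The long words of $K_k^+$ have cores beginning and ending with special letters, by Lemma 7.1(1) and Proposition 5.1(3). So Proposition 5.2 bounds the number of factors in $\theta$ and in the terms $\tau(p)$. It also bounds the number in $h$ when $\Delta$ is a singleton. Two bounds remain.

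*The words $h(c)$ for the large class.* Here only boundedly many points receive terms, namely the exposed ones and at most two more per arc. Let $\nu$ be their number over all tasks. The equations $(*)$ form an automaton on these points. All we used about $h(c)$ is that it leads from $p$ to $q$ in this automaton for every new frame equation $pc=q$. So we may replace $h(c)$ by a word of length at most $2^{\nu^2}$ with the same transition relation.

*The alphabets.* For $k\ge1$, identify two $k$-letters if they label frame equations between the same pairs of points in the same tasks of $K_k$ and $K_k^+$. Boundedly many letters remain. Reductions out of $S_k$ and $S_k^+$ survive, since validity is preserved when letters are identified. In the reduction into $S_k$, define $h$ on an identified letter by any one representative. That representative labels all the frame equations concerned.

All bounds are computable from $S$, and their maximum is the required $N$. □

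# 8 Quantifier Elimination

It remains to prove requirement (2) of Lemma 4.2.

**Lemma 8.1** *If $\psi$ is a conjunction of tree atoms and negated tree atoms, one can compute a case distinction for $\exists x\,\psi$.*

**Proof.** Naming the rooted terms of the positive atoms gives an equivalent description

$$\exists X\,\Bigl(H\wedge\Lambda\wedge\bigwedge_i\neg\pi_i\Bigr).$$

Here $H$ is a graph of constraints $ysz$ whose vertices are all the variables, $\Lambda$ assigns sorts and arities to variables, and the $\pi_i$ are tree atoms. Whenever $\Lambda$ gives $z$ the arity $F$, we add an arc $(z,f,z_f)$ with a new quantified variable $z_f$ for every $f\in F$.

*The guards.* Given $\sigma$, Proposition 3.1 turns $H\sigma$ into a set $E$ of identifications and a reduced graph $\Gamma$ with no more arcs than $H$. A vertex with arity $F$ still has an arc labelled $f$ for each $f\in F$. For each rooted term $ys$ in a $\pi_i$, follow whole arcs of $\Gamma$ along $s\sigma$ as far as possible. This gives $s\sigma=s's''$, where $s'$ leads from $y$ to a vertex $v$ and no label leaving $v$ is a prefix of $s''$.

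Replace the words $s'$ and $s''$, and the labels other than the features $f$ just mentioned, by new path variables. The guard consists of

- the clauses $H\Rightarrow E\cup\Gamma$ and $E\cup\Gamma\Rightarrow H$;
- the equations $s=s's''$ and the clauses $E\cup\Gamma\Rightarrow ys'=v$;
- a full specification of $=$ and $\preceq$ on the labels, the $s''$ and $\varepsilon$, according to which $\Gamma$ is reduced and no label leaving $v$ is a prefix of the corresponding $s''$.

There are finitely many guards of this shape, and they cover every $\sigma$.

Fix a guard and a solution of it. Trees form an act once an absorbing element "undefined" is added, and every equation in the clauses above has a variable on one side. So these clauses hold for trees. We may therefore replace $H$ by $E\wedge\Gamma$, and each $ys$ in the $\pi_i$ by $vs''$.

*The unreachable part.* Let $R$ be the set of vertices reachable in $\Gamma$ from the free variables, and $U$ the set of other vertices. Let $\delta$ consist of the arcs leaving $U$ and the constraints of $\Lambda$ on $U$.

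The description is equivalent to $\bot$ if a vertex in $U$ has two different sorts, two different arities, or an arity $F$ and more than $|F|$ arcs. The same holds if $\mathcal A=\mathcal H$ and a vertex in $U$ lies on a cycle. Assume that none of this happens.

A **node** is a rooted term $vu$ with $v\in U$, where $u$ is empty or a proper prefix of a label leaving $v$. A vertex in $U$ is **rigid** if it has both a sort and an arity. All other nodes are **loose**. A rigid vertex is **determined** if no loose node is reachable from it. The arcs leaving a rigid vertex are labelled by known features.

Given trees for $R$, we define **generic** trees for the nodes by unfolding the following finite specification.

- Every node has the subtrees and the sort prescribed by $\delta$.
- A node without a prescribed sort receives a private sort.
- A node without a prescribed arity receives one more feature $g$, leading to a one-node tree with a private sort.
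- There are no other features.

Here $g$ occurs in none of the paths and arities involved. The private sorts are distinct and do not occur in the description. The generic trees belong to $\mathcal A$ and satisfy $\delta$, and a loose node differs from every other node.

From each undetermined node, fix a path to a private sort. As there are infinitely many sorts, we can choose the private sorts so that this path distinguishes the node from the values of all vertices in $R$ and of all terms in the $\pi_i$ that are rooted in $R$.

For each atom $\pi$ under consideration, we now define a quantifier-free formula $\pi^*$ over $R$ with the property

> $\delta\wedge\pi^*$ implies $\pi$, and for the generic trees $\pi$ implies $\pi^*$.

The first applicable case is used, and $\downarrow$ is treated symmetrically.

1. If all terms of $\pi$ are rooted in $R$, let $\pi^*=\pi$.
2. If $\pi$ has a term rooted in $U$ that is not a node, let $\pi^*=\bot$. This term is generically undefined.
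3. If $\pi$ gives a sort or arity to a node, let $\pi^*=\top$ if $\pi$ is in $\Lambda$, and $\bot$ otherwise.
4. If $\pi$ is $a\downarrow a$ for a node $a$, let $\pi^*=\top$.
5. If $\pi$ is $a\downarrow b$, where $a$ is loose, or where $a$ is undetermined and $b$ is rooted in $R$, let $\pi^*=\bot$.
6. Let $\pi$ be $a\downarrow b$ with $a$ determined and $b$ rooted in $R$. For each $v\in U$ reachable from $a$, choose a path $p_v$ from $a$ to $v$, with $p_a=\varepsilon$. Take the constraints of $\delta$ on these vertices and replace each such $v$ by $bp_v$. Their conjunction is $\pi^*$. Under $\delta$ it is equivalent to $\pi$, since sorts, arities and direct subtrees determine these trees uniquely.
7. Let $\pi$ be $a\downarrow b$ with $a$ and $b$ rigid. Starting from $(a,b)$, pass repeatedly from a pair of rigid vertices with equal sorts and arities to the pairs of corresponding successors. If a rigid pair with different sorts or arities is reached, let $\pi^*=\bot$. Otherwise, under $\delta$, the atom $\pi$ holds if and only if $a'\downarrow b'$ holds for all reached pairs that are not both rigid. Let $\pi^*$ be the conjunction of the formulae $(a'\downarrow b')^*$, which earlier cases define.

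The guard determines which case applies, so $\pi^*$ depends only on the guard. The displayed property gives

$$\exists U\,\Bigl(\delta\wedge\bigwedge_i\neg\pi_i\Bigr)\ \leftrightarrow\ \bigwedge_i\neg\pi_i^* .$$

*The reachable part.* Represent a vertex of $R$ by a free variable if $E$ identifies it with one, and keep the equalities that $E$ imposes on free variables. Replace every other vertex of $R$ by a rooted term that reaches it from a free variable along $\Gamma$. The arcs leaving $R$ become atoms with $\downarrow$, and these atoms force the chosen terms to be defined. The resulting formula is quantifier-free and equivalent to $\exists x\,\psi$ under the guard. □

**Theorem 8.2** *For each of $\mathcal T$, $\mathcal R$ and $\mathcal H$, a case distinction can be computed for every description.*

**Proof.** We use induction on the description. A tree atom needs only the empty guard. A path atom gives two cases, with formulae $\top$ and $\bot$. For the connectives, combine the guards of the subformulae in all ways, keeping their additional variables apart. For $\exists x\,\phi$, put the formula of each case for $\phi$ into disjunctive normal form, apply Lemma 8.1 to the disjuncts, and combine the guards again. □

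**Theorem 8.3** *Let $\mathcal A$ be the structure of all, of the rational or of the finite feature trees, over infinitely many sorts and features. Given a closed description $\phi$, one can decide whether $\mathcal A\models\phi\sigma$ for some substitution $\sigma$, and whether this holds for all $\sigma$.*

**Proof.** Lemma 7.3 and Theorem 8.2 supply the requirements of Lemma 4.2. The second question is the complement of the first for $\neg\phi$. □

Now allow quantifiers over paths anywhere in a prenex sentence. A **block** is a string of quantifiers that are all existential or all universal, and that range all over trees or all over paths. A finite sequence of such block types defines a **prefix class**, in which each block may have any length, including zero.

**Corollary 8.4** *Truth in $\mathcal T$ is decidable for a prefix class if and only if no path block is preceded by a block with the opposite quantifier.*

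**Proof.** If the condition holds, all quantifiers up to the last path block commute. We move the path quantifiers to the front and apply Theorem 8.3.

Otherwise the class contains, up to negation, all sentences of one of the forms $\forall\bar\alpha\,\exists\bar\beta\,\chi$ and $\exists\bar x\,\forall\bar\alpha\,\chi$ with $\chi$ quantifier-free. The first form contains the $\forall\exists$ theory of word equations, relativized to a finite alphabet by regular constraints. This theory is undecidable [7].

For the second form we encode a word problem, following the idea of [1]. Let $\langle\Sigma\mid u_1=v_1,\dots,u_r=v_r\rangle$ be a finitely presented monoid with undecidable word problem. For $u,v\in\Sigma^*$, consider

$$\exists x\,\forall\alpha\,\Bigl(\neg(xu\downarrow xv)\wedge\bigl(\alpha\in\Sigma^*\to\bigwedge_i x\alpha u_i\downarrow x\alpha v_i\bigr)\Bigr).$$

If $u=v$ in the monoid, the second conjunct forces $xu\downarrow xv$, so the sentence is false. If $u\ne v$, it is satisfied by the tree with domain $\Sigma^*$ that labels each word with a sort naming its element of the monoid. □

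# References

[1] F. Baader, H.-J. Bürckert, B. Nebel, W. Nutt and G. Smolka. On the expressivity of feature logics with negation, functional uncertainty, and sort equations. *Journal of Logic, Language and Information* 2, 1993.

[2] R. Backofen. Regular path expressions in feature logic. *Journal of Symbolic Computation* 17, 1994.

[3] R. Backofen. A complete axiomatization of a theory with feature and arity constraints. *Journal of Logic Programming* 24, 1995.

[4] R. Backofen and G. Smolka. A complete and recursive feature theory. *Theoretical Computer Science* 146, 1995. arXiv cmp-lg/9406019.

[5] A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. *Journal of Soviet Mathematics* 14, 1980.

[6] A. Degtyarev, Yu. Matiyasevich and A. Voronkov. Simultaneous rigid E-unification and related algorithmic problems. *LICS*, 1996.

[7] V. G. Durnev. Undecidability of the positive ∀∃³-theory of a free semigroup. *Siberian Mathematical Journal* 36, 1995.

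[8] Y. Gurevich and A. Voronkov. Monadic simultaneous rigid E-unification and related problems. *ICALP*, 1997.

[9] C. Haase, S. Kreutzer, J. Ouaknine and J. Worrell. Reachability in succinct and parametric one-counter automata. *CONCUR*, 2009.

[10] A. Jeż. Recompression: a simple and powerful technique for word equations. *Journal of the ACM* 63, 2016.

[11] R. M. Kaplan and J. T. Maxwell III. An algorithm for functional uncertainty. *COLING*, 1988.

[12] L. Lipshitz. The Diophantine problem for addition and divisibility. *Transactions of the AMS* 235, 1978.

[13] G. S. Makanin. The problem of solvability of equations in a free semigroup. *Matematicheskii Sbornik* 103, 1977.

[14] K. Mehlhorn, R. Sundar and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17, 1997.

[15] G. Smolka and R. Treinen. Records for logic programming. *Journal of Logic Programming* 18, 1994.

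[16] R. Treinen. Feature constraints with first-class features. *MFCS*, 1993.
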